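# Maximum distributions of the inner paths of noncolliding Bessel bridges: limit laws near the wall and in the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ three-dimensional Bessel bridges from 0 to 0 conditioned not to collide, and let $H_k^{(N)}$ be the maximum of the $k$-th path from the wall. Kobayashi, Izumi and Katori determined the law of $H_N^{(N)}$ and left the inner paths as an open problem. We find the limit laws of the inner maxima as $N\to\infty$ in two regimes. For fixed indices, the maxima are asymptotically independent Gumbel variables, with mean $\sim\sqrt{\log N/(2N)}$ and variance $\sim\pi^2/(48N\log N)$. For $k=N^{\kappa+o(1)}\le(1-\varepsilon)N$ with $2/3<\kappa\le1$, the maximum is asymptotically Gaussian with an explicit variance. In the bulk this variance is asymptotically half that of the position of the same path at time $1/2$.

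## I. INTRODUCTION

Brownian paths conditioned to avoid one another are the continuum version of Fisher's vicious walkers [1], and their extreme values connect statistical physics with random matrices. The simplest example is a single three-dimensional Bessel bridge from 0 to 0 of duration 1. Its maximum has the distribution function $\sum_{n\in\mathbb Z}(1-4n^2h^2)e^{-2n^2h^2}$.

Now take $N$ such bridges conditioned to satisfy $0<r_1(t)<\dots<r_N(t)$ for $0<t<1$, and put
$$H_k^{(N)}=\max_{0<t<1}r_k(t).$$
The main theorem of Kobayashi, Izumi and Katori [2] treats $k=N$:
$$\mathbf P(H_N^{(N)}<h)=\frac{(-1)^N}{2^{N^2}\prod_{j=1}^N(2j-1)!}\det_{1\le i,j\le N}\Big[\sum_{n\in\mathbb Z}\mathsf H_{2(i+j-1)}(\sqrt2nh)e^{-2n^2h^2}\Big],\tag{1}$$
where $\mathsf H_n$ is the Hermite polynomial. Equivalent formulas were found in [3].

The outermost path is now well understood. Forrester, Majumdar and Schehr [4] derived, and Liechty [5] proved, that $2^{11/6}N^{1/6}(H_N^{(N)}-\sqrt{2N})$ converges to the GOE Tracy–Widom law. Fredholm determinant formulas and further developments are in [6, 7].

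The reflection argument behind (1) fails for $k<N$, because the faces $x_k=h$ and $x_k=x_{k+1}$ meet at the angle $3\pi/4$. The inner maxima were therefore studied only numerically in [2], and their analysis was posed there as an open problem. The closest rigorous results that we know concern fixed times. They are the Bessel-process limit of the lowest path, due to Tracy and Widom [8], and central limit theorems for bulk eigenvalues [9, 10]. Gumbel laws are known for some related extremes, such as the largest GUE gap and the maximum of the Airy$_1$ process [11].

We determine the limit law of $H_k^{(N)}$ near the wall and in the bulk. Put $a_k=4k-3$ and
$$c_k=e^{a_k^2/4}\,\frac{\mathrm G(3/2)}{(2\pi)^{1/4}}\prod_{i=0}^{k-2}\frac{(2i+1)!}{2^{6i+5}\sqrt\pi},$$
$$b_{N,k}=a_k+2\Big[\log N+\frac{15-a_k^2}{32}\log(4\log N)+\log(32\sqrt\pi\,\theta c_k)\Big]^{1/2}.$$
Here $\mathrm G$ is the Barnes function. The constant $\theta\in(0,\infty)$ is defined in (8) and does not depend on $k$. Our first main result (Theorem 6) is that, for every fixed $k_0$,
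$$\lim_{N\to\infty}\mathbf P\Big(\sqrt{8N}\,H_k^{(N)}\le b_{N,k}+\frac{x_k}{\sqrt{\log N}},\ 1\le k\le k_0\Big)=\prod_{k=1}^{k_0}\exp(-e^{-x_k}).\tag{2}$$

Next define $f:[0,1]\to[0,1]$ by $\frac4\pi\int_0^{f(x)}\sqrt{1-u^2}\,du=x$. Our second main result (Theorem 10) is that, if $k\le(1-\varepsilon)N$ and $\log k/\log N\to\kappa\in(2/3,1]$, then
$$\sqrt{\frac{8N\,(1-f(k/N)^2)}{\log N}}\,\Big(H_k^{(N)}-\mathbf EH_k^{(N)}\Big)\Longrightarrow\mathcal N\Big(0,\frac{3\kappa-2}{4}\Big).\tag{3}$$
In both cases the variances converge as well.

The proof of (2) follows the block method of Pickands [12]. Its main step is to identify the motion of the paths at the edge of a large hole. The proof of (3) uses hypercontractivity with a random shift, in the manner of Talagrand, Benjamini–Kalai–Schramm and Chatterjee [13]. It also uses Nash's method for the linearized dynamics, an approach applied to Dyson's model by Erdős and Yau [14].

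Section II sets up the model and two inequalities. Section III proves (2), and Sec. IV proves (3). Section V lists what remains open. The appendices contain the estimates at fixed times.

## II. MODELS AND PROBLEMS

### A. Stationary representation

Put $\omega=1/(4N)$ and $\Lambda=\log N$. By [2, 15], the $r_j(t)$ are the positive eigenvalues of a matrix Brownian bridge of class C. The substitution $t/(1-t)=e^{2\omega s}$ turns each entry into a rescaled Ornstein–Uhlenbeck process. Hence
$$M_k:=\sqrt{8N}\,H_k^{(N)}=\sup_{s\in\mathbb R}\frac{X_k(s)}{\cosh\omega s},\tag{4}$$
where $X$ is the stationary reversible diffusion
$$dX_j=dB_j+b_j(X)\,ds,\qquad b_j(x)=\frac1{x_j}-\omega x_j+\sum_{i\ne j}\frac{2x_j}{x_j^2-x_i^2}.\tag{5}$$
Its invariant density on $\{0<x_1<\dots<x_N\}$ is
$$\Psi(x)\propto e^{-\omega|x|^2}\prod_jx_j^2\prod_{i<j}(x_j^2-x_i^2)^2,$$
and $b=\frac12\nabla\log\Psi$. We write $X_j=X_j(0)$ and $p_k(L)=\mathbf P(X_k>L)$.

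We also need (5) with $m$ particles and the same $\omega$. Started from $x$, this system has at time $s$ the law of the positive eigenvalues of
$$e^{-\omega s}\operatorname{diag}(x,-x)+\sigma V,\qquad\sigma^2=\frac{1-e^{-2\omega s}}{2\omega},\qquad V=\begin{pmatrix}U&U'\\U'^\dagger&-U^{T}\end{pmatrix}.\tag{6}$$
Here $U$ is an $m\times m$ GUE matrix with $\mathbf E|U_{ij}|^2=1$, $U'$ is complex symmetric Gaussian, and $\frac12\operatorname{tr}V^2$ is $\chi^2$ with $m(2m+1)$ degrees of freedom.

### B. Comparison inequalities

We use three standard properties.

**(P1)** The finite-dimensional laws of $X$ are log-concave and associated. Association means that increasing functions are nonnegatively correlated. Indeed, these laws are limits of independent Ornstein–Uhlenbeck processes conditioned to lie in the chamber on a long fine grid. The constraint is a convex sublattice, so the FKG inequality [16] and Prékopa's theorem [17] apply.

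**(P2)** The *ensemble with weight $w$* is the law on ordered points with density proportional to $\prod_{i<j}(y_j-y_i)^2\prod_jw(y_j)$. By the FKG inequality, multiplying $w$ by a nondecreasing function makes the ensemble stochastically larger.

**(P3)** The particles $X_1,\dots,X_m$ stay below an $m$-particle system that starts above them and has the same noise. This follows from the maximum principle, since $\partial_ib_j\ge0$ for $i\neq j$ and the omitted particles push downward.

**Lemma 1.** For $k\le m\le N$ and $L,u\ge0$,
$$\mathbf P(X_k>L,\ X_m^2>L^2+u^2)\le p_k(L)p_m(u).$$
For large $N$ and $m\le\Lambda$, we also have $p_m(u)\le\exp(m-u^2/(256m))$.

*Proof.* Condition on the points $z_1,\dots,z_n$ in $(0,L]$, where $n<k$. The numbers $X_j^2-L^2$, $j>n$, then have weight $(y+L^2)^{1/2}e^{-\omega y}\prod_i(y+L^2-z_i^2)^2$. By (P2) they lie below the ensemble with weight $y^{2n+1/2}e^{-\omega y}$.

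That ensemble in turn lies below the unconditioned $(X_j^2)_{j>n}$, whose weight given $X_1,\dots,X_n$ is $y^{1/2}e^{-\omega y}\prod_{i\le n}(y-X_i^2)_+^2$. This proves the first claim.

By (A1) in Appendix A, the number $\nu$ of points in $(0,16m]$ has mean at least $4m$. Since the points are determinantal, $\nu$ is a sum of independent Bernoulli variables. Thus $p_m(16m)\le2^m\mathbf E2^{-\nu}\le2^me^{-2m}\le e^{-m}$. The first claim gives $p_m(\sqrt j\,u)\le p_m(u)^j$ for integers $j$, and the second claim follows. ∎

**Lemma 2.** For $a<b$ and $q\ge1$, the probability that $X_k$ visits both $(-\infty,a]$ and $[b,\infty)$ during $[0,t]$ is at most
$$\big(Cqt/(b-a)^2\big)^q\,p_k(a),$$
where $C$ is an absolute constant.

*Proof.* Take a smooth $g$ equal to 0 below $a$ and to 1 above $b$, with $|g'|\le2/(b-a)$. The Lyons–Zheng decomposition [18] writes each increment of $g(X_k)$ as half the difference of a forward and a backward martingale increment. Both martingales have total bracket $\int_0^tg'(X_k)^2ds$. On the event in question, one of them reaches modulus $1/2$.

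By Jensen's inequality and stationarity, the $q$-th moment of the bracket is at most $(4t/(b-a)^2)^qp_k(a)$. Now apply the Burkholder–Davis–Gundy inequality of order $2q$, whose constant for continuous martingales is at most $(Cq)^q$. ∎

### C. Problems

We seek the limit law of (4). For fixed $k$ the supremum is produced by rare, short-lived holes at the wall. For large $k$ its fluctuation comes from a slowly varying average of the nearby paths.

Below, $N$ is large. The constants $C,c>0$ do not depend on $N$, but may depend on fixed indices and on $\varepsilon,\kappa$.

## III. LIMIT LAW FOR THE PATHS NEAR THE WALL

In this section all path indices are fixed. A sequence $L=L_N$ is *admissible* if $L/\sqrt\Lambda\to2$. A limit that holds along every admissible sequence is uniform under bounded shifts of $L$.

### A. Holes at one and two times

**Lemma 3.** For admissible $L$,
$$p_k(L)\sim c_kL^{-(a_k^2+1)/16}e^{-(L-a_k)^2/4}.$$
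Moreover, there is $C_0=C_0(k,l)$ such that, for admissible $L,L'$ and uniformly in $e^{C_0\sqrt\Lambda}\le s\le N$,
$$\mathbf P(X_k(0)>L,\ X_l(s)>L')\sim p_k(L)p_l(L').$$

The proof is in Appendix A. In particular, locally uniformly in $y\in\mathbb R$,
$$p_k\big(\sqrt{L^2+y}\big)/p_k(L)\to e^{-y/4}.\tag{7}$$
Write $\mathbf Q=\mathbf P(\,\cdot\mid X_k(0)>L)$. The next lemma covers shorter time separations.

**Lemma 4.** For admissible $L$ and all $\tau\ge0$,
$$\mathbf Q\big(X_k(\tau/4L^2)>L\big)\le C\exp\big(-c\min(\tau^{2/5},L^{6/5})\big).$$

*Proof.* By reversibility and the spectral theorem, the left side is nonincreasing in $\tau$. It therefore suffices, for each large integer $m\le L^{3/5}$, to prove the bound $Ce^{-cm^2}$ at some $\tau\le20m^5$.

By Lemma 1, $X_m^2\le L^2+m^3$ outside $\mathbf Q$-probability $e^{m-m^2/256}$. By (P3) and continuity in $x$, we may then replace $X_k(s)$ by the $k$-th positive eigenvalue $\tilde X_k$ of (6), with every $x_i^2=L^2+m^3$. Choose $s$ so that $\sigma=2m^{5/2}/L$. Then $4L^2s\le20m^5$, and $\beta:=e^{-\omega s}x_1\ge L/2$. The square of the matrix (6) is
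$$\beta^2+2\beta\sigma\operatorname{diag}(U,U^T)+\sigma^2V^2.$$

Let $j=\lfloor m/10\rfloor$. Outside probability $Ce^{-cm^2}$, both of the following hold.

- The $(k+j)$-th smallest eigenvalue of $U$ is below $-\sqrt m$. Indeed, the semicircle law gives $[-2,-1]$ mass greater than $1/10$, and the spectral measure obeys a large deviation principle at speed $m^2$ [19].
- We have $\operatorname{tr}V^2\le10m^2$, so the $(2j+1)$-th largest eigenvalue of $V^2$ is at most $60m$.

Weyl's inequality then gives
$$\tilde X_k^2\le L^2+m^3-L\sigma\sqrt m+60\sigma^2m=L^2-m^3+240m^6/L^2<L^2.\qquad∎$$

### B. Motion at the edge of a hole

Let $\zeta_1<\zeta_2<\cdots$ be the Bessel point process of index 2. Its kernel is $\frac14\int_0^1J_2(\sqrt{ty})J_2(\sqrt{ty'})\,dt$. Let $W(\tau)$ be an independent infinite Hermitian Brownian motion with $\mathbf E|W_{ij}(\tau)|^2=\tau$.

Denote by $Z_m(\tau)$ the least eigenvalue of the corner of size $m+1$ of $\operatorname{diag}(0,\zeta_1,\zeta_2,\dots)+W(\tau)$. By interlacing, $Z_m$ decreases to a limit $Z$. Let $Y$ be an independent exponential variable of mean 4, and set
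$$\theta_\delta=\delta^{-1}\mathbf P\big(Y+Z(j\delta)\le0\text{ for all }j\ge1\big),\qquad\theta=\lim_{\delta\downarrow0}\theta_\delta.\tag{8}$$
The existence of this limit is part of Theorem 6.

**Proposition 5.** Let $L$ be admissible and put $\xi_j(\tau)=2L\,(X_j(\tau/4L^2)-L)$. The process $Z$ has a finite continuous version, and under $\mathbf Q$ we have $\xi_k\Rightarrow Y+Z$ in $C[0,T]$ for every $T$. Each $\xi_l$ with fixed $l>k$ is tight under $\mathbf Q$.

*Proof. Step 1: the initial configuration.* Put $g_i=X_{k+i}^2-X_k^2$. Given $X_1,\dots,X_k$, the weight of the $g_i$ is $y^2e^{-\omega y}$ times an increasing function. By (P2) we can arrange $g_i\ge g_i^0$, where $g^0$ has weight $y^2e^{-\omega y}$ and is independent of $X_1,\dots,X_k$.

The hard-edge limit [20] gives $g^0\Rightarrow\zeta$. Integration by parts and the identity $\int_0^\infty J_2(v)^2dv/v=1/4$ give, respectively,
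$$\mathbf E\sum_i1/g_i^0=\omega(N-k)/2\to1/8,\qquad\mathbf E\sum_i1/\zeta_i=1/8.$$
By Fatou's lemma the tails of the first series are uniformly small, so $(1/g_i^0)\Rightarrow(1/\zeta_i)$ in $\ell^1$.

Now let $\phi(y)=\min(1,(y-L^2)_+/\eta)$. Integrate by parts in the variable $X_k^2$. The terms coming from the wall and from the lower particles are negative, and dropping them gives
$$\mathbf E\phi'(X_k^2)\le p_k(L)\Big(\omega+2\,\mathbf E_{\mathbf Q}\sum_i1/g_i\Big).$$
By (7), the left side is asymptotic to $p_k(L)(1-e^{-\eta/4})/\eta$. Letting $\eta\to0$ yields $\liminf\mathbf E_{\mathbf Q}\sum1/g_i\ge1/8$. Hence $\sum(1/g_i^0-1/g_i)\to0$ in mean. Together with (7), this shows that under $\mathbf Q$
$$\big(X_k^2-L^2,\ (1/g_i)_i\big)\Rightarrow\big(Y,\ (1/\zeta_i)_i\big)\quad\text{in }\mathbb R\times\ell^1.\tag{9}$$

*Step 2: the dynamics.* Fix $m$, let $n=k+m$, and for $j\le n$ put
$$\Phi_j=\omega X_j^2+\sum_{i>n}\frac{2X_j^2}{X_i^2-X_j^2}.$$
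Note that $\Phi_j\le\Phi_n$. Appendix B deduces from (9) that, for every admissible $L$,
$$\lim_{m\to\infty}\limsup_{N\to\infty}\mathbf E_{\mathbf Q}\Phi_n/L^2=0.\tag{10}$$
For $k\le j\le n$, Eq. (5) becomes
$$d\xi_j=d\tilde B_j+\sum_{k\le i\le n,\ i\ne j}\frac{d\tau}{\xi_j-\xi_i}+e_j\,d\tau,$$
where the $\tilde B_j$ are standard Brownian motions and
$$2Le_j=\frac1{X_j}+\sum_{k\le i\le n,\ i\ne j}\frac1{X_i+X_j}+\sum_{i<k}\frac{2X_j}{X_j^2-X_i^2}-\frac{\Phi_j}{X_j}.$$

Let $\mathcal G_q$ be the event that $X_k>L-q/L$ and $X_{k-1}<L-1$ for all $\tau\le T$. The second condition is omitted when $k=1$. On $\mathcal G_q$ we have $|e_j|\le\Phi_n/L^2+o(1)$. Lemma 3 gives $p_{k-1}(L-2)=o(p_k(L))$, so Lemma 2 and (7) give
$$\limsup_N\mathbf Q(\mathcal G_q^c)\le(CT/q)^qe^{q/2}.$$
This tends to 0 as $q\to\infty$. By stationarity,
$$\mathbf E_{\mathbf Q}\Big[1_{\mathcal G_q}\int_0^T\frac{\Phi_n}{L^2}d\tau\Big]\le T\,\frac{p_k(L-q/L)}{p_k(L)}\,\mathbf E\Big[\frac{\Phi_n}{L^2}\,\Big|\,X_k>L-\frac qL\Big].$$
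By (10), $\int_0^T\max_j|e_j|\,d\tau$ therefore tends to 0 in probability as $N\to\infty$ and then $m\to\infty$.

Let $\tilde\xi$ solve the same system with $e_j=0$, the same noise and the same initial data. It is Dyson's Brownian motion, so $\tilde\xi_k\Rightarrow Y+Z_m$ by (9). The difference $u=\xi-\tilde\xi$ satisfies
$$u_j'=\sum_{i\ne j}\frac{u_i-u_j}{(\xi_j-\xi_i)(\tilde\xi_j-\tilde\xi_i)}+e_j,$$
and the denominators are positive. Hence $\max_j|u_j|\le\int_0^T\max_j|e_j|\,d\tau$.

It follows that the laws of $Y+Z_m$ are Cauchy in the Prokhorov metric on $C[0,T]$, and that the law of $\xi_k$ converges to their limit. That limit has the finite-dimensional laws of $Y+Z$. The same comparison gives tightness of $\xi_l$. ∎

### C. The Gumbel law

**Theorem 6.** The limit (8) exists and lies in $(0,\infty)$, and (2) holds for every fixed $k_0$. For fixed $k$, with Euler's constant $\gamma_{\rm E}$,
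$$\mathbf EH_k^{(N)}=\frac1{\sqrt{8N}}\Big(b_{N,k}+\frac{\gamma_{\rm E}+o(1)}{\sqrt{\log N}}\Big),\qquad\operatorname{Var}H_k^{(N)}\sim\frac{\pi^2}{48N\log N}.$$

*Proof.* For $k\le k_0$ choose admissible $L_k$ with
$$32\sqrt\pi\,NL_k\,p_k(L_k)\to\lambda_k\in(0,\infty),$$
and put $\lambda=\sum\lambda_k$. By Lemma 3, $L_l-L_k\to4(l-k)$ and $p_k(L_k)\asymp p:=1/(N\sqrt\Lambda)$. Adding $\eta/\sqrt\Lambda$ to $L_k$ multiplies $\lambda_k$ by $e^{-\eta}$.

*Step 1: a time grid.* Let $\Delta=\delta/(16\Lambda)$ and $A_{k,j}=\{X_k(j\Delta)>L_k\cosh(\omega j\Delta)\}$. Write $u=L_k\omega j\Delta$. The ratio $\mathbf P(A_{k,j})/p_k(L_k)$ equals $e^{-u^2/4}+o(1)$ for bounded $u$ by (7), and is at most $Ce^{-cu^2}$ by Lemma 1. A Riemann sum gives
$$\sum_j\mathbf P(A_{k,j})\to\lambda_k/\delta.\tag{11}$$
We restrict to the window $|j|\omega\Delta\sqrt\Lambda\le K$, at a cost that vanishes as $K\to\infty$. The window contains $O(1/p)$ indices. In this step, constants may depend on $K$ and $\delta$.

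Divide the window into blocks of $n$ consecutive indices. For each block and each $k$, let $\mathcal B$ be the union of the $A_{k,j}$ over the block. Decompose $\mathcal B$ according to the last event that occurs. Since $Y$ has a density, Proposition 5 gives, uniformly over the blocks,
$$\mathbf P(\mathcal B)=\Big(\frac1n\sum_{i=0}^{n-1}\mathbf P\big(Y+Z(j\delta)\le0,\ 1\le j\le i\big)+o(1)\Big)\sum_{j\in\text{block}}\mathbf P(A_{k,j}).$$
The average on the right tends to $\delta\theta_\delta$ as $n\to\infty$.

By (P1) and Newman's inequality [21], the difference between $\mathbf P(\text{no }\mathcal B\text{ occurs})$ and $\prod\mathbf P(\mathcal B^c)$ is at most the sum of the covariances of distinct $\mathcal B$'s. Each $\sum_j1_{A_{k,j}}-1_{\mathcal B}$ is increasing. So this sum is at most the sum of $\operatorname{Cov}(1_{A_{k,i}},1_{A_{l,j}})$ over pairs belonging to distinct $\mathcal B$'s. Put $d=|i-j|$.

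The pairs with $d\Delta\ge e^{C_0\sqrt\Lambda}$ contribute $o(1)$ by Lemma 3. For the other pairs, Lemma 4 and the Cauchy–Schwarz inequality for the positive semidefinite transition operator give
$$\mathbf P(A_{k,i}\cap A_{l,j})\le Cp\big(e^{-cd^{2/5}}+e^{-c\Lambda^{3/5}}\big).$$
The second term sums to $o(1)$. The rest is handled in two cases.

- If $k=l$, only a fraction $\min(1,d/n)$ of the pairs lie in different blocks. They contribute at most $C\sum_d\min(1,d/n)e^{-cd^{2/5}}$, which vanishes as $n\to\infty$.
- If $k<l$, then $\mathbf P(A_{k,i}\cap A_{l,j})=o(p)$ for fixed $d$, because $\xi_l$ is tight and $L_l-L_k\to4(l-k)$. These pairs contribute $o(1)$ by dominated convergence.

Letting $N$, $n$ and $K$ tend to infinity in this order, we obtain $\mathbf P(\text{no }A_{k,j}\text{ occurs})\to e^{-\lambda\theta_\delta}$.

*Step 2: continuous time.* Suppose that no $A_{k,j}$ occurs but $M_k>L_k+\eta/\sqrt\Lambda$. Then on some grid interval $X_k$ crosses $[a,a+\eta/\sqrt\Lambda]$, where $a$ is the threshold at the endpoint nearer to 0. Lemma 2 with $q=2$ gives, for an arbitrary level $L_k$,
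$$\mathbf P\big(M_k>L_k+\eta/\sqrt\Lambda,\ \text{no }A_{k,j}\text{ occurs}\big)\le C\delta^2\eta^{-4}\sum_j\mathbf P(A_{k,j}).\tag{12}$$
Apply this at the levels $L_k-\eta/\sqrt\Lambda$. For $P_N=\mathbf P(M_k\le L_k,\ k\le k_0)$ we get
$$e^{-\lambda e^\eta\theta_\delta}-C\lambda e^\eta\delta\eta^{-4}\le\liminf P_N\le\limsup P_N\le e^{-\lambda\theta_\delta}.$$
On the left let $\delta\to0$ and then $\eta\to0$. This shows $\liminf_{\delta\to0}\theta_\delta\ge\sup_\delta\theta_\delta$. Hence $\theta=\sup_\delta\theta_\delta$ exists and $P_N\to e^{-\lambda\theta}$.

Taking $\delta=\eta=1$ and $\lambda$ small shows $\theta<\infty$. Lemma 4 and Proposition 5 give $\delta\theta_\delta\ge1-C\sum_{j\ge1}e^{-c(j\delta)^{2/5}}$, which is positive for large $\delta$. So $\theta>0$. By Lemma 3, the level $b_{N,k}+x_k/\sqrt\Lambda$ has $\lambda_k\theta=e^{-x_k}$. This proves (2).

*Step 3: moments.* Let $F_N$ be the distribution function of $\sqrt\Lambda\,(M_k-b_{N,k})$. By Lemma 1, raising the level by $x/\sqrt\Lambda$ multiplies each term of (11) by at most $Ce^{-cx}$. With (12), this gives $1-F_N(x)\le Ce^{-cx}$ for $x\ge0$.

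Since $M_k$ is a convex functional of $X$, (P1) shows that $F_N$ is log-concave. Its limits at 0 and 1 then force $F_N(x)\le e^{cx}$ for $x\le0$. Thus all moments converge to those of the Gumbel law. ∎

**Remark 1.** The simulations in [2] were fitted by $\mathbf EH_1^{(N)}\propto N^{-0.38}$ and $\operatorname{Var}H_1^{(N)}\propto N^{-1.17}$. Theorem 6 shows that these exponents are pre-asymptotic. For comparison, the logarithmic slope of $\sqrt{\log N/N}$ at $N=70$ is about $-0.38$.

## IV. LIMIT LAW FOR THE PATHS IN THE BULK

### A. Rigidity

Fix $\varepsilon\in(0,1)$ and put $\gamma_j=4Nf(j/N)$. Unless stated otherwise, $k\le(1-\varepsilon)N$ and $\log k/\Lambda\to\kappa\in(2/3,1]$. Set
$$S=\lceil N\Lambda/\sqrt k\,\rceil,\qquad\bar X=\frac1S\sum_{k\le j<k+S}X_j(-S).$$
Since $\kappa>2/3$, we can fix $\eta\in(0,1/9)$ with $S\le N^{2/3-\eta}$. In particular $S=o(k)$.

**Lemma 7.**

(a) There is an event $\Omega$ with $\mathbf P(\Omega^c)\le N^{-10}$ on which $|X_j(s)-\gamma_j|\le C\Lambda$ for $|s|\le N^2$ and $j\le(1-\varepsilon/2)N$, and $X_N(s)\le\cosh\omega s$ for $|s|>N^2$. Also $\mathbf EM_N^4\le CN^6$.

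(b) At a fixed time, all gaps are at most $N^{1/3+\eta/4}$ outside probability $N^{-10}$.

(c) For every interval $J$, $\ \mathbf E\sum_{i\ne j}1_{\{X_i\in J\}}|X_i-X_j|^{-8/3}\le C|J|$. Also $\mathbf EX_1^{-8/3}\le C$.

(d) The variable $\sqrt{(1-f(k/N)^2)/\Lambda}\,(\bar X-\mathbf E\bar X)$ converges with all moments to $\mathcal N(0,(3\kappa-2)/4)$.

Appendix C derives this from known results. It remains to show that $M_k-\bar X$ has variance $o(\Lambda)$.

### B. The linearized flow

Extend the indices to $1-N,\dots,N$ by $X_{1-j}=-X_j$, and extend vectors $v\in\mathbb R^N$ in the same way. Put $c_{ij}=(X_i-X_j)^{-2}$, doubled when $i=1-j$. The linearization of (5) is $v'=-\mathcal Lv$, where
$$(\mathcal Lv)_j=\omega v_j+\sum_{i\ne j}c_{ij}(v_j-v_i).$$
By duality, for $-S\le\tau-r\le\tau\le S$,
$$v_k(\tau)=e^{-\omega r}\sum_jP_j(r)\,v_j(\tau-r).\tag{13}$$
Here $P(r)$ is the probability vector that solves $P_j'=\sum_ic_{ij}(\tau-r)(P_i-P_j)$ with $P_j(0)=\delta_{jk}$. Put $q(r)=\sum_jP_j(r)^2$ and $R_1=\varepsilon N/8$.

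**Lemma 8.** For $S\le R\le R_1$ there is a random variable $\mu_R\in[0,1]$ with
$$\mathbf E[\mu_R^2;\Omega]\le C\Lambda^6\big(S^2R^{-2}+S^{4/3}R^{-5/3}\big)$$
such that, on $\Omega$ and simultaneously for all $\tau,r$ as above,
$$\sum_{|j-k|\ge R}P_j(r)\le\mu_R,\qquad q(r)\le4\mu_{R_1}^2+e^{-cr/\Lambda}+\frac C{1+r}.$$

*Proof.* Let $\psi_j=\min(1,|j-k|/R)$ and $z_j=\sqrt{P_j}$. Define
$$m=\sum_j\psi_j^2P_j,\qquad I=\sum_{i<j}c_{ij}(z_i-z_j)^2,\qquad\Gamma=\max_i\sum_jc_{ij}(\psi_i-\psi_j)^2.$$
The entropy of $P$ increases at rate at least $4I$, so $\int I\,dr\le\frac14\log(2N)$. In the formula $m'=-\sum_{i<j}c_{ij}(\psi_i^2-\psi_j^2)(z_i^2-z_j^2)$, insert
$$(\psi_i+\psi_j)(z_i+z_j)=2(\psi_iz_i+\psi_jz_j)-(\psi_i-\psi_j)(z_i-z_j).$$
The Cauchy–Schwarz inequality gives $m'\le\sqrt{8I\Gamma m}+\Gamma$. Since $m(0)=0$, we get $\sup m\le C\Lambda\int_{-S}^S\Gamma\,ds$. Let $\mu_R$ be the minimum of this bound and 1.

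If $\psi_i\ne\psi_j$, then one of $i,j$ is within $R$ of $k$. For such pairs, $c_{ij}\le C|i-j|^{-2}$ on $\Omega$ once $|i-j|\ge C\Lambda$. Hence
$$\Gamma\le C/R+C\Lambda^3R^{-2}c_*,$$
where $c_*$ is the largest $c_{ij}$ with both indices within $2R$ of $k$. Lemma 7(c) gives $\mathbf E[c_*^{4/3};\Omega]\le CR$ at each time. The bound on $\mu_R$ now follows from $\min(1,x)^2\le x^{4/3}$ and Jensen's inequality.

Next suppose $q\ge\max(4\mu_{R_1}^2,1/S)$. Then the sites with $|i-k|<R_1$ and $P_i\ge q/2$ carry at least $q/4$ of $\sum P_i^2$. Fix such a site and let $D=\lceil4/q\rceil+\lceil\Lambda\rceil$. At most $4/q$ sites have $P_j>P_i/2$. So at least $D$ sites within distance $D$ of $i$ have $P_j\le P_i/2$, and for them $c_{ij}\ge c/D^2$ on $\Omega$. Therefore
$$q'=-\sum_{i\ne j}c_{ij}(P_i-P_j)^2\le-\frac{cq^2}{1+\Lambda q}.$$
Since $q$ is nonincreasing, integration gives $1/q-1+\Lambda\log(1/q)\ge cr$ for as long as the supposition holds. This implies the bound on $q$. ∎

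With $R_0=S\Lambda^5$, we have in particular
$$\mathbf E[\mu_{R_0}^2;\Omega]\le C\Lambda^{-4},\qquad\mathbf E[\mu_{R_1}^2;\Omega]\le N^{-2/3-\eta}.\tag{14}$$

### C. The Gaussian law

**Proposition 9.** $\operatorname{Var}(M_k-\bar X)\le C\sqrt\Lambda$.

*Proof. Step 1: a random shift.* Let $\ell=S/\Lambda^2$. For $0\le a\le\ell$ put
$$M^a=\max_{|s-a|\le S/2}\frac{X_k(s)}{\cosh\omega(s-a)},\qquad F=\frac1\ell\int_0^\ell M^a\,da.$$
We have $\gamma_k\omega^2S^2\asymp\Lambda^2$, so on $\Omega$ the supremum (4) is attained in $|s|\le S/4$. It follows that $|M^a-M_k|\le C\gamma_k\omega^2S\ell\le C$ on $\Omega$. Thus $\|F-M_k\|_2\le C$ by Lemma 7(a).

Let $\tau_a$ be the first maximizer in $M^a$. By stationarity, the law of $\tau_a-a$ does not depend on $a$. So if $a$ is uniform and independent of $X$, then $\tau_a$ has density at most $1/\ell$.

Regard $M^a$ as a function of $x=X(-S)$ and of the independent noise $B$ after time $-S$. It is Lipschitz in $x$ and in Cameron–Martin shifts of $B$, because $\log\Psi$ is concave. Almost surely its derivatives are those of $X_k(\tau)/\cosh\omega(\tau-a)$ at $\tau=\tau_a$, so they are given by (13). We have
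$$\operatorname{Var}(F-\bar X)=\operatorname{Var}\mathbf E[F\mid B]+\mathbf E\operatorname{Var}(F-\bar X\mid B).\tag{15}$$

*Step 2: the noise.* By (13), the Malliavin derivative satisfies $|D_uM^a|^2\le q(\tau_a-u)1_{\{u<\tau_a\}}$. Let $r_*=\ell e^{-\sqrt\Lambda}$. Split $D_uM^a=G_u+G_u'$, where $G_u$ is the part with $\tau_a-u\le r_*$. Lemma 8 and (14), with the bound $q\le1$ off $\Omega$, give
$$\mathbf E\int|G_u|^2du\le C\Lambda,\qquad\mathbf E\int|G_u'|^2du\le C\log(2S/r_*)\le C\sqrt\Lambda.$$
These expectations include the uniform variable $a$. For each $u$ we have $\mathbf P(G_u\ne0)\le e^{-\sqrt\Lambda}$.

Let $T_t$ be the Ornstein–Uhlenbeck semigroup on Wiener space. It satisfies [13]
$$\operatorname{Var}\phi=2\int_0^\infty e^{-2t}\|T_tD\phi\|_2^2\,dt,\qquad\|T_t\phi\|_2\le\|\phi\|_{1+e^{-2t}}.$$
By the inequalities of Jensen and Hölder,
$$\|T_t\mathbf E[G_u\mid B]\|_2^2\le\|G_u\|_{1+e^{-2t}}^2\le e^{-\sqrt\Lambda\tanh t}\,\|G_u\|_2^2.$$
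The first term of (15) is therefore at most
$$C\Lambda\int_0^\infty e^{-2t-\sqrt\Lambda\tanh t}dt+C\sqrt\Lambda\le C\sqrt\Lambda.$$

*Step 3: the initial data.* The Hessian of $-\log\Psi$ is $2\mathcal L$. The Brascamp–Lieb inequality [17] gives
$$\operatorname{Var}_x\phi\le\tfrac12\,\mathbf E_x\sup\{(\nabla\phi\cdot v)^2:\langle v,\mathcal Lv\rangle\le1\}.$$
We apply it to $\phi=M^a-\bar X$. Since $\mathcal L\ge\omega$ and $|\nabla\phi|\le2$, the exceptional events of Lemma 7(a),(b) contribute $o(1)$. We work outside them.

Let $\langle v,\mathcal Lv\rangle\le1$. For the extended vector this means $\omega\sum v_j^2+\sum_{i<j}c_{ij}(v_i-v_j)^2\le2$. For an interval $J$ of indices, let $v_J$ be the average of $v$ on $J$, and let $d_J$ be the diameter of $\{x_j:j\in J\}$. Then
$$\sum_{j\in J}(v_j-v_J)^2\le\frac{d_J^2}{|J|}\sum_{i<j\text{ in }J}c_{ij}(v_i-v_j)^2.\tag{16}$$
Thus $|v_{J'}-v_J|\le Cd_J/|J|$ whenever $J'\subset J$ and $|J|\le3|J'|$. Also $|v_J|\le C$ when $|J|\ge cN$. Doubling intervals, starting from a single site, gives
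$$|v_j|\le C\Lambda^2\ \text{ for }|j-k|<R_1,\qquad|v_j|\le C\Lambda N^{1/3+\eta/4}\ \text{ for all }j.$$

Cover $\{|j-k|<R_0\}$ by disjoint blocks $J$ of $S$ consecutive indices, one of which is $J_0=[k,k+S)$. Doubling gives $|v_J-v_{J_0}|\le C\log\Lambda$, and (16) gives $\sum_J\sum_{j\in J}(v_j-v_J)^2\le CS$.

By (13), $\nabla\phi\cdot v=\alpha\sum_jP_j(r)v_j-v_{J_0}$, where $r=\tau_a+S\ge S/2$ and $\alpha=1-O(S/N)$. Consequently
$$|\nabla\phi\cdot v|\le C\Big(\sqrt{Sq(r)}+\log\Lambda+\Lambda^2\mu_{R_0}+\Lambda N^{1/3+\eta/4}\mu_{R_1}+\Lambda^2S/N\Big).$$
By Lemma 8 and (14), the mean square of the right side is $O(\log^2\Lambda)$. Averaging over $a$ gives the same bound for the second term of (15). ∎

**Theorem 10.** Fix $\varepsilon\in(0,1)$. Uniformly in $1\le k\le(1-\varepsilon)N$,
$$\mathbf EH_k^{(N)}=\sqrt{2N}f(k/N)+O\big(N^{-1/2}\log N\big).$$
If in addition $\log k/\log N\to\kappa\in(2/3,1]$, then (3) holds and
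$$\operatorname{Var}H_k^{(N)}\sim\frac{(3\kappa-2)\log N}{32N\,(1-f(k/N)^2)}.$$

*Proof.* Lemma 7(a) does not involve $\kappa$. With (4) it gives $\mathbf EM_k=\gamma_k+O(\Lambda)$, which is the first claim. By Proposition 9, the centered variables $M_k$ and $\bar X$ differ by $O(\Lambda^{1/4})$ in $L^2$. The other claims now follow from Lemma 7(d). ∎

**Remark 2.** The function $f$ identifies the curve behind the data collapse in Sec. IV.D of [2]. Appendix C also gives $\operatorname{Var}r_k(1/2)\sim\kappa\log N/\big(16N(1-f(k/N)^2)\big)$. So for $\kappa=1$, taking the maximum over time halves the variance asymptotically.

## V. CONCLUDING REMARKS

Together with the known result for $k=N$, Theorems 6 and 10 show three different extreme-value laws in one system: Gumbel at the wall, Gaussian in the bulk, and Tracy–Widom at the top.

Our results are limit theorems. We have not found a finite-$N$ formula like (1) for $k<N$, nor a closed form for $\theta$. We have also not determined the limit laws for $1\ll k\le N^{2/3+o(1)}$ or for $1\le N-k=o(N)$. The variance in (3) vanishes as $\kappa\downarrow2/3$, which suggests that the transition between Gumbel and Gaussian behavior occurs at $k\approx N^{2/3}$. This remains a conjecture.

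## APPENDIX A: PROOF OF LEMMA 3

Let $\varphi_j$ be the normalized Dirichlet eigenfunctions of $-d^2/dx^2+\omega^2x^2$ on $(0,\infty)$. They are the odd Hermite functions, with eigenvalues $\epsilon_j=(j-\frac14)/N$. The process $X$ is determinantal [8]. Its one-time kernel is $K_N=\sum_{j\le N}\varphi_j\otimes\varphi_j$. For two times at distance $s$, the off-diagonal kernels may be taken to be
$$K^-=\sum_{j\le N}e^{-s(1-\epsilon_j)/2}\varphi_j\otimes\varphi_j,\qquad K^+=-\sum_{j>N}e^{-s(\epsilon_j-1)/2}\varphi_j\otimes\varphi_j.$$

*The kernel near the wall.* The values of the Hermite functions at 0 give
$$\varphi_j'(0)^2=\frac{\Gamma(j+1/2)}{\pi N^{3/2}\Gamma(j)}=\frac{\sqrt{\epsilon_j}}{\pi N}\big(1+O(1/j)\big).$$
For $j\le N$ and $x\le N^{1/4}$, variation of constants gives
$$\varphi_j(x)=\varphi_j'(0)\big[\epsilon_j^{-1/2}\sin(x\sqrt{\epsilon_j})+O(\omega^2x^5)\big].$$
The function $\epsilon\mapsto\epsilon^{-1/2}\sin(x\sqrt\epsilon)\sin(y\sqrt\epsilon)$ has variation $O(xy)$ on $[0,1]$. Hence, for $1\le u\le N^{1/4}$ and $x,y\le u$,
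$$K_N(x,y)=K(x,y)+O(u^2/N),\qquad K(x,y)=\frac2\pi\int_0^1\sin(tx)\sin(ty)\,dt.\tag{A1}$$
In particular $\int_0^uK_N(x,x)\,dx\ge(u-1)/\pi-O(u^3/N)$, as used in Lemma 1.

*The limiting kernel.* In the variable $x^2$, $K$ is the Bessel kernel of index $1/2$. Let $\lambda_0>\lambda_1>\cdots$ be its eigenvalues on $(0,L)$. For fixed $i$ and $L\to\infty$, it is known [22] that
$$\det(1-K)\sim\frac{\mathrm G(3/2)}{(2\pi)^{1/4}}L^{-1/8}e^{-L^2/4+L/2},\qquad1-\lambda_i\sim\frac{2^{6i+5}\sqrt\pi}{(2i+1)!}L^{2i+3/2}e^{-2L}.$$
The probability of exactly $n$ points in $(0,L)$ is $\det(1-K)$ times the $n$-th elementary symmetric function of the numbers $\chi_i=\lambda_i/(1-\lambda_i)$. For fixed $n\ge1$,
$$\sum_{i\ge n}\chi_i\le\frac{\operatorname{tr}K}{1-\lambda_n}=O(\chi_{n-1}/L).$$
So that symmetric function is asymptotic to $\chi_0\cdots\chi_{n-1}$. Among $n<k$ the term $n=k-1$ dominates. This gives the first formula of Lemma 3 for the kernel $K$.

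*Passing to finite $N$.* The probability of fewer than $k$ points is the sum of the first $k$ Taylor coefficients of $D(z)=\det(1-(1-z)K)$. On the circle $|z|=e^{-3L}$ we have
$$\|\mathcal R\|\le e^{2L},\qquad|D(z)|\le2D(0),\qquad\text{where }\mathcal R=(1-(1-z)K)^{-1}.$$
By (A1), the same bounds hold for $K_N$ and its determinant $D_N$.

Put $E=K_N-K$. The operator $\mathcal RE=E+(1-z)\mathcal RKE$ has trace and Hilbert–Schmidt norm $O(e^{CL}/N)$. Hence $D_N/D=1+O(e^{CL}/N)$ on the circle. By Cauchy's formula, the first $k$ coefficients differ by $O(e^{CL}/N)D(0)$, which is negligible.

*Two times.* Restrict the off-diagonal kernels to $(0,L)$ and $(0,L')$. Then $\|K^+\|\le1$, and for $1\le s\le N$ the trace norm of $K^-$ is at most
$$CL^3N^{-1}\sum_{j\le N}e^{-s(1-\epsilon_j)/2}\le CL^3/s.$$
Take a Schur complement. On the product of the two circles, the joint generating function of the two counts equals the product of the marginal ones times $1+O(e^{CL}/s)$. Cauchy's formula bounds the covariance of the two events by $e^{CL}s^{-1}p_1(L)p_1(L')$. Since $p_1\le p_k$, the second assertion follows. ∎

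## APPENDIX B: PROOF OF (10)

By (9), $\Phi_n/L^2\Rightarrow2f_m$ under $\mathbf Q$, where $f_m=\sum_{i>m}(\zeta_i-\zeta_m)^{-1}$. By uniform integrability it suffices to prove two facts: $f_m\to0$ almost surely, and $\limsup_N\mathbf E_{\mathbf Q}(\Phi_n/L^2)^2\le C$ with $C$ independent of $m$.

In the variable $v=\sqrt y$, the kernel of $\zeta$ is the Gram kernel of the functions $t\mapsto\sqrt{vt}\,J_2(vt)$ in $L^2(0,1)$. These are bounded and Lipschitz in $v$. Put $d(v,v')=\min(1,|v-v'|^2)$. Hadamard's inequality bounds the two- and three-point functions by $Cd(v,v')$ and $Cd(v,v')d(v,v'')$. Hence
$$\mathbf E\sum_{m:\,\zeta_m\ge1}f_m^2\le C\int_1^\infty\Big[\int_v^\infty\frac{d(v,v')\,dv'}{(v'^2-v^2)^2}+\Big(\int_v^\infty\frac{d(v,v')\,dv'}{v'^2-v^2}\Big)^2\Big]dv.$$
The integrand is $O(v^{-2}\log^2(1+v))$. This proves the first fact.

For the second, let $\Phi=\sum_{j\le n}\Phi_j$ and $\mathcal D=\sum_{j\le n}x_j\partial_j$. Differentiation gives
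$$\mathcal D\log\Psi=2n^2-2\Phi,\qquad\mathcal D\Phi\le2\Phi+\Phi^2.$$
Let $\psi$ be the function of $x_k$ that rises linearly from 0 at $L-1/L$ to 1 at $L$ and is constant on either side. Since $\Psi$ vanishes quadratically at collisions, $\Phi\in L^2(\Psi)$ and integration by parts has no boundary terms:
$$0=\mathbf E\big[\mathcal D(\psi^2\Phi)+\psi^2\Phi\,(n+2n^2-2\Phi)\big].$$
By the Cauchy–Schwarz inequality,
$$\|\psi\Phi\|_2\le(2n^2+n+2)\|\psi\|_2+2\|\mathcal D\psi\|_2\le(2n^2+n+2+2L^2)\,p_k(L-1/L)^{1/2}.$$
Divide by $L^2p_k(L)^{1/2}$ and use (7). ∎

## APPENDIX C: PROOF OF LEMMA 7

We use two results. First, $\sqrt\omega\,X$ has the law of the even-ranked absolute values of the eigenvalues of a GOE matrix of order $2N+1$ with weight $e^{-x^2/2}$ [23, Theorem 1.1]. In the units of $X$, the count $\nu(x)=\#\{j:X_j\le x\}$ is therefore half the GOE count in $[-x,x]$, up to an error at most 1.

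Second, take GOE counting functions at finitely many bulk points $x_i$, which may depend on $N$. Center them by the semicircle law and multiply by $\pi/\sqrt\Lambda$. By [10, Theorem 1.8], they converge to a centered Gaussian vector with covariances
$$\lim\Lambda^{-1}\log\big(N/\max(1,|x_i-x_j|)\big),$$
provided these limits exist.

Put $\rho(x)=\pi^{-1}\sqrt{1-\omega^2x^2}$, so that $\int_0^{\gamma_j}\rho=j$. By the two results, $(\nu(x)-\int_0^x\rho)/\sqrt\Lambda$ is tight, uniformly in $x\le4Nf(1-\varepsilon/4)$. The variable $\nu(x)$ is a sum of independent Bernoulli variables. Its variance is thus $O(\Lambda)$, since otherwise the Lindeberg theorem would contradict tightness. Its mean is then $\int_0^x\rho+O(\sqrt\Lambda)$. Bernstein's inequality gives, for $j\le(1-\varepsilon/2)N$ and $0\le t\le\sqrt N$,
$$\mathbf P(|X_j-\gamma_j|>t)\le Ce^{-c\min(t^2/\Lambda,\,t)}.\tag{C1}$$

(a) Apply (C1) with $t=C\Lambda$ on a time grid of mesh $1/N$. Between grid points apply Lemma 2 with $b-a=1$ and $q=20$. For the other statements, bound $r_N$ by the Hilbert–Schmidt norm of the matrix bridge, which is built from $N(2N+1)$ Brownian bridges. The range $|s|>N^2$ corresponds to $\min(t,1-t)\le e^{-N/2}$. There all these bridges have modulus below $N^{-2}$ outside probability $N^{-20}$. The same norm bound gives $\mathbf EM_N^p\le C_pN^{3p/2}$.

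(b) This follows from GOE rigidity [10, Corollaries 1.5 and 1.6]. Outside probability $N^{-10}$, every eigenvalue lies within $N^{1/3}\Lambda^C$ of its semicircle quantile, in our units.

(c) Let $g$ be a unit vector in the span of $\varphi_1,\dots,\varphi_N$. The Hermite ladder relations give $\|g'\|_2+\|g''\|_2\le C$, hence $\|g\|_\infty+\|g'\|_\infty\le C$. So the vector $(\varphi_j(x))_{j\le N}$ is bounded and Lipschitz in $x$, and it vanishes at 0. The one- and two-point functions are therefore at most $C\min(1,x^2)$ and $C\min(1,|x-y|^2)$. Integration gives the claim.

(d) Take finitely many indices in $[k,k+S)$ at mutual distances at least $S/\Lambda$. The sums of their locations $\gamma_j$ are $N^{\kappa+o(1)}$, and the differences are $N^{1-\kappa/2+o(1)}$. Use $\{X_j\le x\}=\{\nu(x)\ge j\}$ and the GOE theorem at the points $\pm x$. The variables $\pi\rho(\gamma_k)(X_j-\gamma_j)/\sqrt\Lambda$ then converge to a centered Gaussian vector with variances $\kappa/2$ and covariances
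$$\tfrac12\big(\kappa-(1-\kappa/2)\big)=(3\kappa-2)/4.$$
By (C1) and the moment bound in (a), all their moments are uniformly bounded.

Expand the $p$-th moment of their average over $[k,k+S)$. The tuples containing two indices closer than $S/\Lambda$ form a fraction $O(1/\Lambda)$ and are negligible. Uniformly over the other tuples, the mixed moment tends to the $p$-th moment of $\mathcal N(0,(3\kappa-2)/4)$. Since $\pi\rho(\gamma_k)=\sqrt{1-f(k/N)^2}$, this proves (d). ∎
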